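\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of a weak convergence theorem]{A Short Proof of a Weak
Convergence Theorem for Fixed Point Problems and Variational Inequality
Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of the weak convergence theorem of
Karahan and \"{O}zdemir [arXiv:1403.3204] for a nonexpansive mapping and an
inverse strongly monotone mapping in a Hilbert space. After the usual descent
estimate, we expand one square and evaluate it at two points. The first
evaluation shows that a weak cluster point of the iterates is a solution. The
second gives, all at once, the uniqueness of that cluster point, the strong
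convergence of the projected iterates, and the equality of the two limits. The
same argument proves the theorem of Takahashi and Toyoda.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and
convex, $P_C$ is the metric projection onto $C$, and $I$ is the identity. We
consider a nonexpansive mapping $T:C\to C$ and an $\alpha$-inverse strongly
monotone mapping $A:C\to H$, where $\alpha>0$. This means that, for $x,y\in C$,
\begin{equation*}
\|Tx-Ty\|\le\|x-y\|,\qquad
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .
\end{equation*}
The fixed point set of a mapping $S$ is written $F(S)$. The variational
inequality $VI(C,A)$ has the solution set
\begin{equation*}
\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\},
\end{equation*}
and the problem is to approximate a point of $F=F(T)\cap\Omega$.

For this purpose, Takahashi and Toyoda \cite{tato} used the process
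\begin{equation}
x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n .  \label{TT}
\end{equation}
Karahan and \"{O}zdemir \cite{kaoz} combined it with the Picard--Mann process
of Khan \cite{khan} and Sahu \cite{sahu} to obtain
\begin{equation}
\left\{
\begin{array}{l}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n,\\
x_{n+1}=TP_C(I-\lambda_nA)y_n,\quad n\ge0 .
\end{array}
\right.  \label{KO}
\end{equation}
Their main theorem says that $\{x_n\}$ converges weakly to the strong limit of
$\{P_Fx_n\}$. Its proof uses Schu's lemma, the maximal monotonicity of the sum
of $A$ and the normal cone of $C$, the demiclosedness principle, Opial's
condition, and a lemma from \cite{tato} on the convergence of $\{P_Fx_n\}$.

General theory already allows a shorter proof. The shortest one that we can
assemble from the literature has five parts:

\begin{enumerate}
\item[(a)] $P_C(I-\lambda A)$ is averaged, or strongly nonexpansive, by a
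composition theorem, and this determines the fixed points of
$TP_C(I-\lambda A)$; see \cite{aktt,brre} and \cite[Proposition 2.4]{coya};

\item[(b)] the Krasnosel'ski\u{\i}--Mann descent estimate holds; see
\cite[Proposition 3.4]{coya};

\item[(c)] the weak cluster points lie in $F$, by the demiclosedness principle;

\item[(d)] $\{P_Fx_n\}$ is a Cauchy sequence, hence convergent; see
\cite{tato} and \cite[Fact 2.1(iv)]{bdm};

\item[(e)] each weak cluster point in $F$ equals the limit found in (d); see
\cite[Fact 2.1(vii)]{bdm}.
\end{enumerate}

In this paper we shorten that proof as well. The main point is that (d) and
(e) need no arguments of their own. The expanded square that proves (c),
evaluated at $P_Fx_n$, shows directly that $P_Fx_n$ tends to any given weak
cluster point. Thus there is no Cauchy estimate, no passage to the limit in
the variational inequality for $P_F$, and no comparison of two subsequences.
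In addition, the composition theorem in (a) is replaced by a qualitative
property that passes to compositions without any calculation.

The ingredients are classical, and only their economical arrangement is
claimed here. The descent estimate is the standard one, and our argument for
(c) is Opial's proof of demiclosedness \cite{opial}. The qualitative property
is known as strict nonexpansiveness \cite{ceg}, and its use on fixed points of
a composition goes back at least to Bruck and Reich \cite{brre}. The closest
relative of our last step is the theorem that the projections of a Fej\'{e}r
monotone sequence converge to its asymptotic center. That theorem and the
identity (\ref{key}) below are both recorded in \cite[Fact 3.3]{arba}. None of
these results is assumed in what follows.

\section{Preliminaries}

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
A weak cluster point is the weak limit of a subsequence. We use only the
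following basic facts about Hilbert spaces.

\begin{enumerate}
\item[(i)] $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$ for
$x,y\in H$ and $t\in[0,1]$.

\item[(ii)] For $x\in H$ and $u\in C$, we have $u=P_Cx$ if and only if
$\langle x-u,y-u\rangle\le0$ for all $y\in C$.

\item[(iii)] A bounded sequence in $C$ has weak cluster points, and they lie
in $C$. If there is only one, the sequence converges weakly to it.
\end{enumerate}

By (ii), $\Omega=F(P_C(I-\lambda A))$ for every $\lambda>0$. Adding two
instances of (ii) gives
$\langle(x-y)-(P_Cx-P_Cy),P_Cx-P_Cy\rangle\ge0$ for $x,y\in H$, that is,
\begin{equation}
\|P_Cx-P_Cy\|^2\le\|x-y\|^2-\|(x-y)-(P_Cx-P_Cy)\|^2 .  \label{proj}
\end{equation}

\begin{lemma}
\label{fix}Suppose that $F\ne\emptyset$ and $0<\lambda<2\alpha$. Then
$G_\lambda=TP_C(I-\lambda A)$ is a nonexpansive self-mapping of $C$, and
$F(G_\lambda)=F$.
\end{lemma}

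\begin{proof}
For $x,y\in C$, inverse strong monotonicity gives
\begin{equation*}
\|(x-y)-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2 .
\end{equation*}
By this and (\ref{proj}), each of $I-\lambda A$ and $P_C$ \emph{either
strictly shortens the difference of two points or leaves that vector
unchanged}. The same is then true of $V=P_C(I-\lambda A)$. In particular,
$G_\lambda=TV$ is nonexpansive.

Clearly $F=F(T)\cap F(V)\subset F(G_\lambda)$. Conversely, let $TVq=q$ and take
$z\in F$. Then $\|q-z\|=\|TVq-TVz\|\le\|Vq-Vz\|$, so $Vq-Vz=q-z$. Hence $Vq=q$,
and $Tq=TVq=q$.
\end{proof}

\begin{remark}
The projection $P_F$ is well defined for the usual reason (cf.\ \cite{baco}).
By Lemma \ref{fix}, a point $z\in C$ belongs to $F$ if and only if
$\|G_\lambda x-z\|^2\le\|x-z\|^2$ for all $x\in C$; for sufficiency take $x=z$.
These inequalities are affine in $z$, so $F$ is closed and convex.
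\end{remark}

\section{Main result}

We now prove Theorem 1 of \cite{kaoz}.

\begin{theorem}
\label{main}Let $T:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse
strongly monotone, and assume that $F=F(T)\cap\Omega\ne\emptyset$. If
\begin{equation*}
0<a\le\lambda_n\le b<2\alpha,\qquad 0<c\le\alpha_n\le d<1\qquad(n\ge0),
\end{equation*}
then for every sequence $\{x_n\}$ generated by (\ref{KO}) there is $p\in F$
such that $x_n\rightharpoonup p$ and $P_Fx_n\to p$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} For $z\in F$, Lemma \ref{fix} and (i) give
\begin{equation}
\|x_{n+1}-z\|^2\le\|y_n-z\|^2
\le\|x_n-z\|^2-c(1-d)\|x_n-G_{\lambda_n}x_n\|^2 .  \label{descent}
\end{equation}
So $\|x_n-z\|$ is nonincreasing, $\{x_n\}$ is bounded, and
$x_n-G_{\lambda_n}x_n\to0$.

\textbf{Step 2.} Let $p\in C$ be any weak cluster point of $\{x_n\}$. Choose a
subsequence along which $x_{n_i}\rightharpoonup p$,
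$\lambda_{n_i}\to\lambda\in[a,b]$, and $\|x_{n_i}-p\|$ has a limit $r$.
Expanding $\|(x_{n_i}-p)-(w-p)\|^2$, we get
\begin{equation}
\lim_{i\to\infty}\|x_{n_i}-w\|^2=r^2+\|w-p\|^2\qquad\text{for every }w\in H.
\label{key}
\end{equation}
The triangle inequality, through $G_{\lambda_{n_i}}x_{n_i}$ and
$G_{\lambda_{n_i}}p$, yields
\begin{equation*}
\|x_{n_i}-G_\lambda p\|\le\|x_{n_i}-G_{\lambda_{n_i}}x_{n_i}\|
+\|x_{n_i}-p\|+|\lambda_{n_i}-\lambda|\,\|Ap\|\to r .
\end{equation*}
Thus (\ref{key}) with $w=G_\lambda p$ forces $G_\lambda p=p$, that is,
$p\in F$. By Step 1, the whole sequence $\|x_n-p\|$ therefore tends to $r$.

\textbf{Step 3.} Fix $n$. For $n_i\ge n$, Step 1 and the definition of a
nearest point give
\begin{equation*}
\|x_{n_i}-P_Fx_n\|\le\|x_n-P_Fx_n\|\le\|x_n-p\| .
\end{equation*}
Thus (\ref{key}) with $w=P_Fx_n$ shows that
\begin{equation*}
\|P_Fx_n-p\|^2\le\|x_n-p\|^2-r^2 ,
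\end{equation*}
and the right side tends to $0$ as $n\to\infty$. So every weak cluster point
$p$ is the strong limit of the one sequence $\{P_Fx_n\}$. Hence there is only
one such point, and $x_n\rightharpoonup p$ by (iii).
\end{proof}

\begin{remark}
The statement in \cite{kaoz} mentions $x_0\in H$, although the process is
defined there for $x_0\in C$, the domain of $A$. This makes no difference. If
$A$ is extended outside $C$ in any way that gives the first step a meaning,
then $x_1\in C$, and Theorem \ref{main} applies to $\{x_n\}_{n\ge1}$.
\end{remark}

\section{Applications}

The proof does not depend on how many Picard steps follow the Mann step.

\begin{theorem}
\label{steps}Let $\{k_n\}$ be any sequence of nonnegative integers. Under the
hypotheses of Theorem \ref{main}, its conclusion also holds for
\begin{equation*}
x_0\in C,\qquad y_n=\alpha_nx_n+(1-\alpha_n)G_{\lambda_n}x_n,\qquad
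x_{n+1}=G_{\lambda_n}^{\,k_n}y_n .
\end{equation*}
\end{theorem}

\begin{proof}
The formula for $x_{n+1}$ was used only to obtain $x_{n+1}\in C$ and the first
inequality in (\ref{descent}). Both remain true by Lemma \ref{fix}.
\end{proof}

The choice $k_n=0$ gives the theorem of Takahashi and Toyoda on (\ref{TT}).
The consequences drawn in \cite{kaoz} follow from Theorem \ref{main} by the
substitutions made there. With $T=I$, the limit solves $VI(C,A)$. With $C=H$,
it lies in $F(T)\cap A^{-1}0$, which is $B^{-1}0\cap A^{-1}0$ when $T$ is a
resolvent of a maximal monotone operator $B$. Finally, if $S:C\to C$ is
$k$-strictly pseudocontractive, one takes $A=I-S$ and $\alpha=(1-k)/2$, and
the limit lies in $F(T)\cap F(S)$.

\end{document}
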